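# The optimal error per round of gradient, quasi-Newton and Newton directions for sparse recovery with orthogonally invariant matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton algorithms for compressed sensing replace the inverse Hessian by a polynomial in the Hessian. We determine the best error that such search directions allow. The setting is the large-system limit with a right-orthogonally invariant sensing matrix of bounded spectrum, independent identically distributed signal entries with a Lipschitz posterior mean, and Gaussian noise that may vanish polynomially. A method runs for a fixed number of rounds, evaluates its search directions at $o(N/\log N)$ points, and may process the answers arbitrarily. For every number of rounds we compute the minimal mean squared error and construct a method that attains it. When the noise vanishes, the error obeys a convolution recursion whose weights are the squared values at zero of orthogonal polynomials of the spectrum. For sparse signals with continuously distributed nonzero entries, this gives the optimal geometric rate in the recovery regime.

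*2020 Mathematics Subject Classification.* Primary 94A12; Secondary 65F10, 68Q17, 42C05.

*Keywords.* Compressed sensing; quasi-Newton direction; oracle lower bound; message passing; orthogonal polynomials.

## 1. Introduction

The basic task of compressed sensing is to estimate a sparse vector $x\in\mathbb R^N$ from

$$y=Ax+e,\qquad A\in\mathbb R^{m\times N},\quad m<N. \tag{1}$$

Put $f(v)=\frac12\|y-Av\|_2^2$, whose Hessian is $W=A^TA$. Many recovery algorithms take the form

$$x_{k+1}=\mathcal H_s\big(x_k-\mu\,h(W)\nabla f(x_k)\big), \tag{2}$$

where $\mathcal H_s$ keeps the $s$ entries of largest magnitude and the function $h$ selects the search direction.

The choice $h=1$ gives iterative hard thresholding [3]. It has been combined with a least-squares pursuit step [8] and with conjugate gradient memory [2]. Newton-type algorithms use $h(\lambda)=1/(\lambda+c)$ [13] or the pseudo-inverse $h(\lambda)=1/\lambda$ [21]. To avoid inversion, Jing, Zhou and Qi [10] truncated the Neumann series and obtained the quasi-Newton direction $h(\lambda)=2-\lambda$.

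Xie and Wang [23] analyzed this last direction with a pursuit step. Their guarantee uses $\|A\|_2<1$ and a restricted isometry constant $\delta_{3s}$ below about $0.2952$. Together these force $m>\|A\|_F^2\ge(1-\delta_{3s})N>0.7N$. Moreover, comparing sufficient conditions cannot show that one direction is better than another. To know what a direction is worth, one needs the best performance over all algorithms that use it.

For Gaussian matrices and $h=1$, such a result is available. Celentano, Montanari and Wu [4] showed that Bayesian approximate message passing (AMP) [1, 6] is optimal at every iteration among methods built from matrix products and entrywise Lipschitz maps. Nonseparable Lipschitz maps are treated in [14]. An analogue for spiked matrices with rotationally invariant noise appears in [7], where each iteration may apply a general function of the matrix.

For model (1) with a general spectrum, orthogonal and vector AMP [12, 16] use a regularized inverse of $W$. Convolutional AMP [19], memory AMP [11] and conjugate gradient versions of vector AMP [18] were designed to reach the same accuracy without inversion. To our knowledge, the fastest convergence possible without inversion has not been determined. For linear methods on quadratic problems, the average-case optimum is given by orthogonal polynomials [15]. Lower bounds against arbitrary matrix–vector algorithms are known for eigenvector problems [17] and linear systems [5].

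We solve this problem for right-orthogonally invariant matrices and signals with independent identically distributed entries, under assumptions (A1)–(A3) below. Cost is measured in rounds, and a round may evaluate the search directions at many points in parallel. The number of rounds is fixed as $N\to\infty$. Our results are the following.

- For any finite set of rational functions $h$ as in Definition 2.1, we find the minimal error after $k$ rounds and an explicit method that attains it. The lower bound requires no continuity or separability, so it covers (2), momentum and secant updates (Theorem 3.1).

- For one function $h$ and vanishing noise, the minimal error is $M(\gamma_k)$, where
$$\gamma_0=0,\qquad \gamma_k=\sum_{j=1}^k p_j(0)^2\Big(\frac1{M(\gamma_{k-j})}-\gamma_{k-j}\Big).$$
Here $M$ is the scalar denoising error, and the $p_j$ are the orthonormal polynomials of the limiting spectrum of $Wh(W)$ (Corollary 3.2).

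- The gradient direction reaches the best final accuracy available to any of these directions. So does the quasi-Newton direction when $\|A\|_2\le1$ (Corollary 3.3). The directions differ in speed. For vanishing noise and sparse signals with continuously distributed nonzero entries, we compute the optimal geometric rate whenever the optimal error tends to zero (Corollary 3.4).

Section 2 sets up the model and proves the lemmas. Section 3 contains the main theorem and compares the directions. Section 4 concludes.

## 2. Preliminaries

### 2.1. Notations

Scalar functions act entrywise on vectors and spectrally on symmetric matrices. The symbol $o_P(1)$ denotes a quantity tending to zero in probability as $N\to\infty$. Positive constants $c,C$ do not depend on $N$.

Let $X$ have law $\pi$, let $Z$ be an independent standard normal variable, and put $R=X+Z/\sqrt\gamma$. Define

$$\psi_\gamma(r)=\mathbb E[X\mid R=r],\qquad M(\gamma)=\mathbb E\,(X-\psi_\gamma(R))^2,\qquad \beta(\gamma)=\frac1{M(\gamma)}-\gamma,$$

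with $M(0)=\operatorname{Var}X$. We assume that $A,x,e$ are independent and satisfy the following conditions.

**(A1)** $A=A_0O^T$, where $O$ is a Haar orthogonal matrix and $A_0$ is deterministic with $A_0^TA_0=\Lambda$ diagonal. The nonzero eigenvalues of $\Lambda$ lie in a fixed compact interval $I\subset[0,\infty)$. We have $m/N\to\alpha\in(0,1)$, and the empirical eigenvalue law tends to a law $\nu$ with $\nu(\{0\})=1-\alpha$. The support of $\nu$ either is infinite or contains all eigenvalues of $\Lambda$.

**(A2)** The entries of $x$ are independent with law $\pi$. This law has finite variance and is neither Gaussian nor a point mass. Each $\psi_\gamma$ is Lipschitz.

**(A3)** The entries of $e$ are independent $\mathcal N(0,\sigma_N^2)$ variables, where $\sigma_N>0$ and $\sigma_N\to\sigma\in[0,\infty)$.

Assumption (A1) covers Haar tight frames. It also covers Gaussian matrices, after conditioning on their singular values. Assumption (A2) covers Bernoulli–Gaussian laws and all nondegenerate laws of bounded support.

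**Definition 2.1.** Let $\mathcal D$ be a finite set of real rational functions without poles in $I$, at least one of which is positive on $I$. In each round, a *$\mathcal D$-method* chooses finitely many points $v$ and receives $h(W)\nabla f(v)$ for each point and each $h\in\mathcal D$. The points and the final output are arbitrary measurable functions of the answers from earlier rounds and of an independent random seed. The method may know $\Lambda,\pi,\sigma_N$. Its total number of points is at most $n_N\ge1$, where

$$n_N\log(N/\sigma_N)=o(N). \tag{3}$$

If $\sigma_N\ge N^{-C}$, then (3) allows any $n_N=o(N/\log N)$. The value $h(0)$ is irrelevant, since $\nabla f(v)$ lies in the range of $W$. For a standard Gaussian vector $g\in\mathbb R^N$ independent of $(O,x)$, we can write

$$h(W)\nabla f(v)=O\,h(\Lambda)\big(\Lambda O^Tv-\Lambda^{1/2}u\big),\qquad u=\Lambda^{1/2}O^Tx+\sigma_Ng. \tag{4}$$

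Regard each $\lambda h(\lambda)$, $h\in\mathcal D$, as a function on $I\cup\{0\}$ that vanishes at $0$. Let $\mathcal Q_k$ be the span of all products of between $1$ and $k$ such functions, with $\mathcal Q_0=\{0\}$. Put $\mathcal F_k=\operatorname{span}\{1\}+\mathcal Q_k$. Every $q\in\mathcal Q_k$ equals $\lambda h_q$ for a rational function $h_q$ without poles in $I$.

We use the inner product and norm $\|\cdot\|_\nu$ of $L^2(\nu)$. Suppose that a continuous function on $I\cup\{0\}$ is rational in $\sqrt\lambda$ on $I$ and vanishes $\nu$-almost everywhere. By (A1), it then vanishes at all eigenvalues of $\Lambda$, so we may identify it with zero.

Let $\Delta_j$ be the orthogonal projection onto $\mathcal F_j\ominus\mathcal F_{j-1}$. Starting from $\gamma_0=0$, define $\beta_k=\beta(\gamma_k)$ and

$$J_k(q)=\sigma^2\!\int\lambda h_q^2\,d\nu+\sum_{j=1}^k\frac{\|\Delta_jq\|_\nu^2}{\beta_{k-j}},\qquad 
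\frac1{\gamma_k}=\min\Big\{J_k(q):q\in\mathcal Q_k,\ \int q\,d\nu=1\Big\}. \tag{5}$$

### 2.2. Technical lemmas

**Lemma 2.2.** *The function $M$ is positive, continuous and decreasing on $[0,\infty)$. The function $\beta$ is positive and strictly increasing. Problem (5) has a unique minimizer $q_k$, and the sequences $\gamma_k,\beta_k$ are finite and strictly increasing.*

*Proof.* The stated properties of $M$ and the identity $M'(\gamma)=-\mathbb E[\operatorname{Var}(X\mid R)^2]$ for $\gamma>0$ are in [9]. Jensen's inequality gives $\beta'\ge0$, with equality only if $\operatorname{Var}(X\mid R)$ is constant. In that case the logarithm of the Laplace transform of $e^{-\gamma t^2/2}\pi(dt)$ is quadratic. Then $\pi$ is Gaussian or a point mass, contrary to (A2). Also $\beta(0)=1/\operatorname{Var}X>0$.

The constraint in (5) is feasible because some $h\in\mathcal D$ is positive. The only constant in $\mathcal Q_k$ is zero, so $J_k$ is positive definite. In particular $0<\gamma_1<\infty$. If $\gamma_0<\dots<\gamma_k$, then $J_{k+1}(q_k)<J_k(q_k)$, and hence $\gamma_{k+1}>\gamma_k$. □

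**Lemma 2.3.** *Let $\gamma,\eta>0$. There is $c>0$ such that every randomized estimator $\hat x$ based on $\sqrt\gamma\,x+\xi$, with $\xi$ an independent standard Gaussian vector, satisfies*

$$\mathbb P\big(\|\hat x-x\|_2^2\le N(M(\gamma)-\eta)\big)\le e^{-cN}.$$

*Proof.* Put $V_t=\inf_a\mathbb E[(1-e^{-t(X-a)^2})/t\mid R]$. As $t\downarrow0$, this quantity increases and stays below $\operatorname{Var}(X\mid R)$. Approximate minimizers $a$ therefore remain bounded, and Fatou's lemma gives $V_t\uparrow\operatorname{Var}(X\mid R)$.

Choose $t$ with $\mathbb EV_t\ge M(\gamma)-\eta/2$. The entries of $x$ are independent given the observation, so

$$\mathbb Ee^{-t\|\hat x-x\|_2^2}\le(1-t\,\mathbb EV_t)^N\le e^{-tN(M(\gamma)-\eta/2)}.$$

Markov's inequality gives the claim with $c=t\eta/2$. □

**Lemma 2.4.** (Haar conditioning; see [16].) *Suppose that $O$ or $O^T$ is applied to finitely many vectors, each determined by the earlier results and by randomness independent of $O$. Given that randomness and all the results, $O$ is uniform among the orthogonal matrices consistent with them.*

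**Lemma 2.5.** *Fix $k$ and let $\mathcal G=\mathcal F_k+\{\sqrt\lambda\,h_q:q\in\mathcal Q_k\}$. Let $\zeta_1,\dots,\zeta_n$ be independent standard Gaussian vectors, with $n=o(N)$. Uniformly over $F_1,\dots,F_n\in\mathcal G$,*

$$\frac1N\Big\|\sum_lF_l(\Lambda)\zeta_l\Big\|_2^2=(1+o_P(1))\sum_l\|F_l\|_\nu^2 .$$

*Proof.* Let $Y=[\zeta_1,\dots,\zeta_n]$ and fix $F,F'\in\mathcal G$. Apply Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. This shows that $N^{-1}Y^T(FF')(\Lambda)Y$ differs from $\langle F,F'\rangle_\nu$ times the identity by $o_P(1)$ in operator norm. Now expand each $F_l$ in a fixed orthonormal basis of $\mathcal G$. □

The next two lemmas carry the lower bound. They concern a process that reveals more than the method sees. Fix the seed and reveal $u$ from (4). Then build orthonormal vectors $a_1,a_2,\dots$ and their images $b_l=O^Ta_l$ by steps of two kinds.

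- A *forward step* chooses $a_l$ from the history and reveals $b_l$.
- A *backward step* chooses $b_l$ from the history and reveals $a_l$.

In each round, first orthogonalize the query points against the existing $a_l$ and reveal their images by forward steps. The vectors $h(\Lambda)(\Lambda O^Tv-\Lambda^{1/2}u)$ are then known. Orthogonalize them against the existing $b_l$ and use backward steps. Vectors already in the relevant span are skipped. By (4), the history determines all the answers.

We treat the output as the only query point of one further round. The number of steps is at most some $n=O(n_N)$.

Let $P_l$ be the projection onto the orthogonal complement of $a_1,\dots,a_l$. Define $\rho_l=\|P_lx\|_2/\sqrt N$ and angles $\theta_l\in[-\pi/2,\pi/2]$ by

$$\langle a_l,x\rangle=\sqrt N\rho_{l-1}\sin\theta_l,\qquad \rho_l=\rho_{l-1}\cos\theta_l .$$

The *gain* of step $l$ is

$$\rho_l^{-2}-\rho_{l-1}^{-2}=\rho_{l-1}^{-2}\tan^2\theta_l. \tag{6}$$

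If $\rho_l=0$, the gain is infinite and we stop. Let $G_i$ be the total gain of the backward steps up to step $i$. The first lemma shows that these steps tell no more about $x$ than one Gaussian observation with signal-to-noise ratio $G_i$.

**Lemma 2.6.** *Fix $\gamma\ge0$ and $0<\eta<M(\gamma)$. With probability tending to one, every $i$ with $G_i\le\gamma$ satisfies $\rho_i^2\ge M(\gamma)-\eta$.*

*Proof.* We may restrict to the event $\|x\|_2,\|u\|_2\le C\sqrt N$. On a violating outcome, let $i$ be the first index with $\rho_i^2<M(\gamma)-\eta$. Then $G_i\le\gamma$, and $c\le\rho_l\le C$ for $l<i$. By (6), $|\tan\theta_l|\le C$ at all backward steps $l\le i$.

Put $\tau=\sigma_N^2N^{-3}$. Round $\rho_0,\theta_1,\dots,\theta_i$ toward zero to multiples of $\tau$. Bars will denote quantities computed from the rounded values. The *label* of the outcome consists of $i$, the rounded values, and the set $S$ of backward steps up to $i$. There are at most $(C/\tau)^{n+1}$ labels.

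*Step 1: the true transition densities.* Fix $x$, and let $\varphi$ be the density of $\sigma_Ng$. The pair $(O,u)$ has density $\varphi(u-\Lambda^{1/2}O^Tx)$ with respect to Haar measure times Lebesgue measure. By Lemma 2.4, the history up to step $l$ has relative density

$$L_l=\mathbb E_\omega\,\varphi\Big(u-\sqrt N\Lambda^{1/2}\Big(\sum_{t\le l}\rho_{t-1}\sin\theta_t\,b_t+\rho_l\,\omega\Big)\Big),$$

where $\omega$ is a uniform unit vector orthogonal to $b_1,\dots,b_l$. Thus $u$ has density $L_0$. The vector revealed at step $l$ has density $L_l/L_{l-1}$ relative to the uniform law on the unit sphere of the relevant orthogonal complement.

The vector in the innermost parentheses has norm $\rho_0$. Its partial derivatives in $\rho_0,\theta_1,\dots,\theta_l$ are bounded. Hence $\log L_l$ is $CN/\sigma_N^2$-Lipschitz in each of these variables, and

$$|\log L_l-\log\bar L_l|\le C(n+1)N\tau/\sigma_N^2\le1 \tag{7}$$

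for large $N$.

*Step 2: a simulated process.* Fix the label of some violating outcome. Run the same rules for choosing steps, but generate the revealed vectors as follows.

Draw $u$ with density $\bar L_0$. At a forward step, draw $b_l$ with density $\bar L_l/\bar L_{l-1}$. This is a probability density, because $\sin\bar\theta_l\,b_l+\cos\bar\theta_l\,\omega$ is uniform when $b_l$ is uniform. At a backward step, let $a_l$ be the normalization of $P_{l-1}(\kappa_lx+\xi_l)$. Here the $\xi_l$ are fresh standard Gaussian vectors, and

$$\kappa_l=\sqrt{1-l/N}\;\frac{\tan\bar\theta_l}{\bar\rho_{l-1}}\quad(l\in S),\qquad \kappa_l=0\quad(l\notin S).$$

The label determines these coefficients. By (6), $\sum_l\kappa_l^2\le\gamma+Cn^2\tau=\gamma+o(1)$.

*Step 3: comparison.* Consider a violating history with this label. By (7), the ratio of true to simulated density is at most $e^2$, both for $u$ and at each forward step.

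At a backward step, both densities depend on $a_l$ only through $\theta_l$. The true density of this angle is proportional to $L_l\cos^{N-l-1}\theta_l$. It varies by a bounded factor within distance $\tau$ of the observed angle. Since it integrates to one, its value there is at most $C/\tau$.

In the simulation, $\tan\theta_l$ has the law of $(\kappa_l\sqrt N\rho_{l-1}+Z)/\chi$. Here $Z$ is standard normal, and $\chi^2$ is an independent chi-square variable with $N-l$ degrees of freedom. The density of this ratio at $t$ is

$$(2\pi)^{-1/2}\,\mathbb E\Big[\chi\exp\Big(-\tfrac12\big(t\chi-\kappa_l\sqrt N\rho_{l-1}\big)^2\Big)\Big].$$

At the observed value $t$ we have $|t|\le C$ and $\kappa_l\sqrt N\rho_{l-1}=t\sqrt{N-l}+o(1)$. Also $\mathbb P(|\chi-\sqrt{N-l}|\le2)\ge1/2$. So this density is at least $c$, and so is the density of the angle.

Multiplying over the steps, the true density of the history is at most $(C/\tau)^{n+1}$ times the simulated density.

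*Step 4: denoising.* On a violating history with this label, the estimator

$$\hat x=\sqrt N\sum_{l\le i}\bar\rho_{l-1}\sin\bar\theta_l\,a_l$$

has squared error at most $N(M(\gamma)-\eta+o(1))$.

Choose $\gamma'>\gamma$ with $M(\gamma')>M(\gamma)-\eta/4$. The simulation uses $x$ only through the vectors $\kappa_lx+\xi_l$. Since $\sum\kappa_l^2\le\gamma'$ for large $N$, these vectors can be generated from $\sqrt{\gamma'}x+\xi$ and independent noise. Lemma 2.3 bounds the simulated probability by $e^{-cN}$.

Summing over the labels gives the bound $(C/\tau)^{2n+2}e^{-cN}$, which tends to zero by (3). □

Let $G^{(t)}$ be the total backward gain in the first $t$ rounds. Let $B^{(t)}$ be $\rho_0^{-2}$ plus the total forward gain in the first $t+1$ rounds. The second lemma bounds the backward gain in terms of the earlier forward gains.

**Lemma 2.7.** *If $G^{(t)}\le\gamma_t+o_P(1)$ and $B^{(t)}\le\beta_t+o_P(1)$ for all $t<k$, then $G^{(k)}\le\gamma_k+o_P(1)$.*

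*Proof.* By hypothesis, with probability tending to one, $\rho_l\ge c$ up to the last forward step of round $k$. We work on this event.

Write $\tilde x=O^Tx=\|x\|_2\zeta_0/\|\zeta_0\|_2$, with $\zeta_0$ standard Gaussian. Consider a forward step $l$. Let $w$ be the normalized component of $\tilde x$ orthogonal to $b_1,\dots,b_{l-1}$. Let $Q$ project onto the orthogonal complement of $w,b_1,\dots,b_{l-1}$. Applying Lemma 2.4 with $x,\tilde x,g$ also revealed, we may generate this step as

$$b_l=\sin\theta_l\,w+\cos\theta_l\,\frac{Q\zeta_l}{\|Q\zeta_l\|_2},$$

where $\zeta_l$ is a fresh standard Gaussian vector. Therefore $b_l$ lies in the span of $b_1,\dots,b_{l-1}$ and $\kappa_l\tilde x+\zeta_l$, where now

$$\kappa_l=\frac{\|Q\zeta_l\|_2\tan\theta_l-\langle\zeta_l,w\rangle}{\sqrt N\rho_{l-1}}.$$

Let $t(l)$ be the number of rounds completed before step $l$. We have $\max_l\|\zeta_l\|_2^2/N=1+o_P(1)$. The sum of the squares $\langle\zeta_l,w\rangle^2$ has mean at most $n=o(N)$. Hence (6) gives, for $t<k$,

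$$\hat B_t:=\rho_0^{-2}+\sum_{t(l)\le t}\kappa_l^2\le B^{(t)}+o_P(1). \tag{8}$$

Here and below, sums over $l$ run over forward steps.

Each round multiplies by at most one more function $\lambda h(\lambda)$. By (4) and induction, every vector in the span of the $b_l$ after round $k$ has the form

$$v=h_q(\Lambda)\Lambda^{1/2}u+\sum_lF_l(\Lambda)(\kappa_l\tilde x+\zeta_l),\qquad q\in\mathcal Q_k,\quad F_l\in\mathcal F_{k-t(l)}.$$

Take $v$ to be the projection of $\tilde x$ onto that span, and put $F=1-q-\sum_l\kappa_lF_l\in\mathcal F_k$. Then

$$\tilde x-v=F(\Lambda)\tilde x-\sigma_Nh_q(\Lambda)\Lambda^{1/2}g-\sum_lF_l(\Lambda)\zeta_l .$$

Let $\rho$ be the value of $\rho_l$ at the end of round $k$. Lemma 2.5 is uniform in the functions, so it gives

$$\rho^2\ge(1-o_P(1))\Big[\rho_0^2\|F\|_\nu^2+\sum_l\|F_l\|_\nu^2+\sigma^2\!\int\lambda h_q^2\,d\nu\Big]. \tag{9}$$

Apply $\Delta_j$ to the identity $1-q=F+\sum_l\kappa_lF_l$. Only the terms with $t(l)\le k-j$ remain in the sum. By the Cauchy–Schwarz inequality,

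$$\rho_0^2\|\Delta_jF\|_\nu^2+\sum_l\|\Delta_jF_l\|_\nu^2\ge\frac{\|\Delta_jq\|_\nu^2}{\hat B_{k-j}}\qquad(1\le j\le k).$$

In the same way, the constant components contribute at least $(1-a)^2/\hat B_{k-1}$, where $a=\int q\,d\nu$. Insert these bounds into (9), and use (8) and $J_k(q)\ge a^2/\gamma_k$. We obtain

$$\rho^2\ge(1-o_P(1))\Big[\frac{(1-a)^2}{\hat B_{k-1}}+\frac{a^2}{\gamma_k}\Big]\ge\frac{1-o_P(1)}{\hat B_{k-1}+\gamma_k}.$$

Since $\rho^{-2}=B^{(k-1)}+G^{(k)}$, the claim follows from (8). □

## 3. Main results

Let $v_0$ be the vector with all entries equal to $\mathbb EX$. For $k\ge1$, define

$$r_k=h_{q_k}(W)A^Ty-\sum_{j=1}^k(\Delta_jq_k)(W)\,v_{k-j}, \tag{10a}$$

$$x_k=\psi_{\gamma_k}(r_k),\qquad v_k=x_k+\frac{\gamma_k}{\beta_k}(x_k-r_k). \tag{10b}$$

Step (10b) is the denoising step of orthogonal and vector AMP [12, 16]. The new ingredient is (10a). It applies the $j$-th orthogonal component of $q_k$ to the estimate formed $j$ rounds earlier.

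**Theorem 3.1.** *Assume (A1)–(A3), fix $\mathcal D$ as in Definition 2.1, and fix $k\ge1$.*

*(i) The output $\hat x$ of every $k$-round $\mathcal D$-method satisfies*

$$\frac1N\|\hat x-x\|_2^2\ge M(\gamma_k)-o_P(1).$$

*(ii) Iteration (10) produces $x_k$ in $k$ rounds, using a number of points independent of $N$, and*

$$\frac1N\|x_k-x\|_2^2=M(\gamma_k)+o_P(1).$$

*Proof.* (i) We show by induction that $G^{(t)}\le\gamma_t+o_P(1)$ and $B^{(t)}\le\beta_t+o_P(1)$. Initially $G^{(0)}=0$.

Suppose the bound on $G^{(t)}$ holds. Forward steps do not change the backward gain. Apply Lemma 2.6 after the forward steps of round $t+1$, on an arbitrarily fine finite grid of values of $\gamma$. By continuity of $M$,

$$G^{(t)}+B^{(t)}\le\frac1{M(G^{(t)})}+o_P(1).$$

Thus $B^{(t)}\le\beta(G^{(t)})+o_P(1)\le\beta_t+o_P(1)$, by Lemma 2.2. Lemma 2.7 then gives the bound on $G^{(t+1)}$.

After the forward step of round $k+1$, the output lies in the span of the $a_l$. Hence

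$$\frac1N\|\hat x-x\|_2^2\ge\frac1{G^{(k)}+B^{(k)}}\ge\frac1{\gamma_k+\beta_k}-o_P(1)=M(\gamma_k)-o_P(1).$$

This holds for every sequence of deterministic methods. It therefore holds uniformly in the seed.

(ii) Subtracting the answers at $v$ and at $0$ gives $Wh(W)v$. After round $k$ the method can therefore know $h_q(W)A^Ty$ for a basis of $\mathcal Q_k$. It can also know $F(W)v_t$ for a basis of $\mathcal F_{k-t}$, for each $t<k$. These vectors suffice for (10a).

To compute the error, put $n_t=r_t-x$ and $d_t=v_t-x$. Since $q_k=1+\sum_j\Delta_jq_k$, equation (10a) becomes

$$O^Tn_k=\sigma_Nh_{q_k}(\Lambda)\Lambda^{1/2}g-\sum_{j=1}^k(\Delta_jq_k)(\Lambda)\,O^Td_{k-j}. \tag{11}$$

Say that a tuple of vectors *converges* if the empirical law of its rows converges in probability in the Wasserstein-2 distance. This property is preserved by continuous maps of linear growth, by perturbations of norm $o_P(\sqrt N)$, and by appending an independent Gaussian vector. We prove the following two statements by induction on $k$.

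- **(a)** The tuple $(x,n_1,\dots,n_k)$ converges to $(X,N_1,\dots,N_k)$. The $N_t$ are jointly centered Gaussian and independent of $X$, with $\mathbb EN_tN_{t'}=1/\gamma_{\max(t,t')}$.
- **(b)** The tuple $(\operatorname{diag}\Lambda,g,O^Td_0,\dots,O^Td_{k-1})$ converges to $(\lambda,Z,\tilde D_0,\dots,\tilde D_{k-1})$. Here $\lambda\sim\nu$ and $Z\sim\mathcal N(0,1)$ are independent. The $\tilde D_t$ are jointly centered Gaussian and independent of $(\lambda,Z)$, with $\mathbb E\tilde D_t\tilde D_{t'}=1/\beta_{\max(t,t')}$.

Covariances of this form also occur in long-memory message passing [20]. Both statements are clear for $k=0$. Assume them for $k$.

Let $X_t,D_t$ be the limits of $x_t,d_t$. For $t\le t'$, the differences $N_t-N_{t'}$ are jointly independent of $(X,N_{t'})$. Hence $X_{t'}$ is the conditional mean of $X$ given $X+N_1,\dots,X+N_{t'}$. For every square-integrable function $U$ of these observations,

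$$\mathbb E(X_{t'}-X)(U-X)=M(\gamma_{t'}). \tag{12}$$

By (10b),

$$\beta_{t'}D_{t'}=\frac{X_{t'}-X}{M(\gamma_{t'})}-\gamma_{t'}N_{t'}. \tag{13}$$

Taking $U=X+N_{t'}$ in (12) gives $\mathbb ED_{t'}N_{t'}=0$. Since $D_{t'}$ is a function of $(X,N_{t'})$, Gaussian regression shows that it is orthogonal to every $N_t$. The same is true of $D_0=\mathbb EX-X$. Now multiply (13) by $D_t$ and take $U=X+D_t$. This gives $\mathbb ED_tD_{t'}=1/\beta_{t'}$ for $t\le t'\le k$, the case $t'=0$ being immediate.

Condition on $x,g$ and on the action of $O^T$ on $d_0,\dots,d_{k-1},n_1,\dots,n_k$. The normalized Gram matrix of these vectors has a nonsingular limit, because $\beta_t$ and $\gamma_t$ increase strictly. The projection of $d_k$ onto their span is therefore $\sum_{t<k}c_td_t+o_P(\sqrt N)$, where the $c_t$ are the regression coefficients of $D_k$ on $D_0,\dots,D_{k-1}$.

By Lemma 2.4, $O^T$ maps the remainder to a uniform direction in a subspace of codimension $2k$. Up to $o_P(\sqrt N)$, its image is a fresh Gaussian vector whose entry variance is the mean squared residual of that regression. This proves (b) for $k+1$.

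By (11), each $O^Tn_t$ with $t\le k+1$ now has a limit $\tilde N_t$. It is orthogonal to every $\tilde D_{t'}$, since $\int\Delta_jq_t\,d\nu=0$. Different $\Delta_j$ have orthogonal ranges, so

$$\mathbb E\tilde N_t\tilde N_{k+1}=\sigma^2\!\int\lambda h_{q_t}h_{q_{k+1}}\,d\nu+\sum_{j=1}^{t}\frac{\langle\Delta_jq_t,\Delta_jq_{k+1}\rangle_\nu}{\beta_{k+1-j}}=\frac1{\gamma_{k+1}}.$$

The last equality is the optimality condition in (5), tested against the feasible function $q_t$. The same conditioning argument, with $O$ applied to the vector $O^Tn_{k+1}$, proves (a) for $k+1$.

Finally, (a) and (10b) give the stated error. □

When the noise vanishes, problem (5) has a closed-form solution. Put

$$\phi=\frac{1_{\{0\}}}{1-\alpha},\qquad w_j=\|\Delta_j\phi\|_\nu^2 .$$

Bessel's inequality gives $\sum_{j\ge1}w_j\le\alpha/(1-\alpha)$.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, if $\sigma=0$, then*

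$$\gamma_k=\sum_{j=1}^kw_j\beta_{k-j},\qquad \Delta_jq_k=-\frac{\beta_{k-j}}{\gamma_k}\Delta_j\phi . \tag{14}$$

*If $\mathcal D=\{h\}$, then $w_j=p_j(0)^2$, where the $p_j$ are the orthonormal polynomials of the image of $\nu$ under $\lambda\mapsto\lambda h(\lambda)$. We set $p_j=0$ when this image has at most $j$ support points.*

*Proof.* We have $\langle F,\phi\rangle_\nu=F(0)$. A function $q\in\mathcal F_k$ with $\int q\,d\nu=1$ thus belongs to $\mathcal Q_k$ exactly when $\sum_j\langle\Delta_jq,\Delta_j\phi\rangle_\nu=-1$. The Cauchy–Schwarz inequality gives $1\le J_k(q)\sum_jw_j\beta_{k-j}$, with equality for the components in (14). If $\mathcal D=\{h\}$, the range of $\Delta_j$ is spanned by $p_j(\lambda h(\lambda))$. □

We next identify the final accuracy. For $b>0$, put

$$a(b)=\int_{\lambda>0}\frac{\lambda}{\lambda+\sigma^2b}\,d\nu,\qquad \Gamma(b)=\frac{b\,a(b)}{1-a(b)} .$$

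Let $\gamma_*$ be the smallest solution of $\gamma=\Gamma(\beta(\gamma))$, with $\gamma_*=\infty$ if there is none. This is the fixed point of vector AMP [16]. That it can be reached without inversion is the subject of [11, 19].

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, $\gamma_k\le\gamma_*$ for every $\mathcal D$ and every $k$. If some $h\in\mathcal D$ is positive on $I$ and $\lambda h(\lambda)$ is injective on $I$, then $\gamma_k\to\gamma_*$. For $\sigma=0$, we have $\gamma_*=\infty$ exactly when $\gamma M(\gamma)<\alpha$ for all $\gamma$.*

The condition on $h$ holds for the gradient direction. It holds for $h(\lambda)=2-\lambda$ when $I\subset[0,1]$, which corresponds to the norm restriction in [23].

*Proof.* For $q=\lambda h_q$ with $\int q\,d\nu=1$, define

$$J^b(q)=\sigma^2\!\int\lambda h_q^2\,d\nu+\frac{\|q-1\|_\nu^2}b=\int_{\lambda>0}q^2\Big(\frac{\sigma^2}\lambda+\frac1b\Big)d\nu-\frac1b .$$

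By the Cauchy–Schwarz inequality, its infimum over continuous $h_q$ is $1/\Gamma(b)$. The infimum is approached by multiples of $1/(\lambda+\sigma^2b+t)$ as $t\downarrow0$. In particular, $\Gamma$ is nondecreasing. Since $J_k\ge J^{\beta_{k-1}}$, we get $\gamma_k\le\Gamma(\beta_{k-1})$. Induction gives $\gamma_k\le\gamma_*$.

Now let $h$ be as stated. If $\gamma_k\to\infty$, there is nothing more to prove. Otherwise $\gamma_k\to\gamma_\infty<\infty$. For a fixed feasible $q\in\mathcal Q_j$ and $k\ge j$, we have $1/\gamma_k\le J_k(q)\le J^{\beta_{k-j}}(q)$. The functions $h\cdot p(\lambda h)$, with $p$ a polynomial, are dense in $C(I)$ by the Stone–Weierstrass theorem. Letting $k\to\infty$ and optimizing over $q$ gives $\gamma_\infty\ge\Gamma(\beta(\gamma_\infty))$. So $\gamma_\infty$ is a fixed point, and $\gamma_\infty=\gamma_*$.

If $\sigma=0$, then $a(b)=\alpha$, and the fixed-point equation reads $\gamma M(\gamma)=\alpha$. □

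**Corollary 3.4.** *Under the assumptions of Theorem 3.1, let $\sigma=0$. Suppose that $X=0$ with probability $1-\epsilon\in(0,1)$, and that $X$ otherwise has an absolutely continuous law. If $\gamma_k\to\infty$, then*

$$\lim_{k\to\infty}M(\gamma_k)^{1/k}=z,$$

*where $z$ is the unique solution in $(0,1]$ of*

$$\sum_{j\ge1}w_jz^j=\frac\epsilon{1-\epsilon}. \tag{15}$$

*Proof.* For such a law, $\gamma M(\gamma)\to\epsilon$ as $\gamma\to\infty$ [22]. Hence $\beta(\gamma)/\gamma\to K:=(1-\epsilon)/\epsilon$. For $t>0$, put $u_k=t^k\gamma_k$.

Suppose $t\le1$ and $K\sum_jw_jt^j<1$. Choose $K'>K$ with $K'\sum_jw_jt^j<1$. Since $\beta(\gamma)\le K'\gamma+C$, equation (14) gives

$$u_k\le K'\sum_{j=1}^kw_jt^ju_{k-j}+C'.$$

So $u_k$ is bounded. This is impossible for $t=1$, and therefore (15) has a root $z\in(0,1]$. The root is unique because $w_1>0$. Letting $t\uparrow z$ gives $\limsup\gamma_k^{1/k}\le1/z$.

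If $t>z$, choose $K'<K$ and $j_0$ with $K'\sum_{j\le j_0}w_jt^j\ge1$. For large $k$, equation (14) gives $u_k\ge\min_{1\le j\le j_0}u_{k-j}$. So $u_k$ stays bounded away from zero, and $\liminf\gamma_k^{1/k}\ge1/z$. The claim follows from $M(\gamma_k)\sim\epsilon/\gamma_k$. □

**Remark 3.5.** For a Gaussian matrix with entry variance $1/N$, the law $\nu$ is the Marchenko–Pastur law. Its orthonormal polynomials satisfy

$$p_0=1,\qquad p_1=\frac{\lambda-\alpha}{\sqrt\alpha},\qquad \sqrt\alpha\,p_{j+1}=(\lambda-1-\alpha)p_j-\sqrt\alpha\,p_{j-1}.$$

Hence $p_j(0)=(-\sqrt\alpha)^j$. For $\mathcal D=\{1\}$, equation (14) reduces to $\gamma_k=\alpha/M(\gamma_{k-1})$, the recursion of Bayesian AMP, in agreement with [4].

Take a signal law as in Corollary 3.4, with $\epsilon<\alpha$ and $\gamma M(\gamma)<\alpha$ for all $\gamma$. Solving (15) gives the following rates, which do not depend on the scaling of $A$.

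| Available directions | Weights $w_j$ | Optimal rate $z$ of the squared error |
|---|---|---|
| Gradient, $\{1\}$ | $\alpha^j$ | $\dfrac\epsilon\alpha$ |
| Gradient and quasi-Newton, $\{1,2-\lambda\}$ | $(1+\alpha)\alpha^{2j-1}$ | $\dfrac\epsilon{\alpha(1+\alpha-\epsilon)}$ |
| Pseudo-inverse, $\{1/\lambda\}$ | $w_1=\dfrac\alpha{1-\alpha}$, all others $0$ | $\dfrac{\epsilon(1-\alpha)}{\alpha(1-\epsilon)}$ |

On Gaussian matrices, adding the quasi-Newton direction thus improves the best rate per round by exactly the factor $1+\alpha-\epsilon$. It requires two successive products with $W$. Two gradient rounds achieve $(\epsilon/\alpha)^2$, which is strictly better because $(\alpha-\epsilon)(1-\epsilon)>0$.

**Remark 3.6.** The weights also measure the cost of avoiding inversion for a general spectrum. In the setting of Corollary 3.4, suppose that $\sum_jw_j=\alpha/(1-\alpha)$, as is the case for the gradient direction. Suppose also that $D=\sum_jjw_j/\sum_jw_j$ is finite. Jensen's inequality in (15) gives

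$$z^D\le\frac{\epsilon(1-\alpha)}{\alpha(1-\epsilon)}.$$

In terms of the rate, $D$ such rounds are therefore at least as effective as one round with the pseudo-inverse.

**Remark 3.7.** Part (i) of Theorem 3.1 needs some noise. Suppose that $\sigma_N=0$ and $\pi$ has finite support. The gradients at $0$ and at a random point $v$ give the equation $\langle Wv,x\rangle=\langle v,A^Ty\rangle$, which almost surely identifies $x$ by exhaustive search. Very little noise suffices, however. For a bounded number of points, (3) permits $\sigma_N=e^{-\sqrt N}$.

## 4. Conclusion

For right-orthogonally invariant matrices and signals satisfying (A2), we have determined the least error attainable in any fixed number of rounds with given rational search directions. One explicit iteration attains it at every round. In the vanishing-noise limit, the spectrum and the directions enter only through the weights $w_j$.

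Two questions remain open. First, an exact pursuit step is not a single round in our model, so pursuit algorithms are covered only when their least-squares problems are solved by inner iterations counted as rounds. Second, iteration (10) evaluates the directions at several points per round. The lower bound also applies to methods limited to one point per round, but we do not know their exact optimum for a general spectrum.
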